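\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\he}{\tfrac{\eta}{2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\boxpar}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\title{What Does Orthogonalization Learn from the Hessian?\\
Convergence of Muon's Preconditioner to an Optimal Kronecker Bound}
\author{Claude}
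\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon preconditions each step with the square root $P_t$ of the momentum's self
outer-product. It has been proposed that Muon works because $P_t\otimes I$
resembles the Hessian $H$, on the evidence of expected values at
initialization. We determine what the realized $P_t$ converges to during
training, on a quadratic loss with an arbitrary positive semidefinite Hessian.
With exact gradients, no momentum, any step size $\eta$ and any positive
damping, $P_t$ converges from almost every initialization. Its limit solves the
damped version of the semidefinite program
$\min\{\tr P: P\otimes I\succeq\frac\eta2H\}$ once the curvature is lowered in
a few directions. An $m\times n$ layer has fewer than $m(m+1)/2$ such
directions out of $mn$, and this count is sharp to leading order. As a
consequence, a row-block dominant Hessian without outliers forces the realized
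self outer-product to become diagonally dominant, and orthogonalization to
agree with row normalization. For generic Hessians the limit is unchanged by
any momentum that is switched on after a burn-in. With minibatch noise and
learning-rate warm-up, the preconditioner of a wide layer tracks a
log-determinant central path of the same program. The main idea is that Muon,
with every second iterate negated, is gradient descent on a rank-one
factorization of the dual program.
\end{abstract}

\section{Introduction}

Muon \citep{jordan} updates a weight matrix $W_t\in\R^{m\times n}$ from its
momentum $V_t$ by
\[
W_{t+1}=W_t-\eta P_t^{-1}V_t,\qquad P_t\approx(V_tV_t^\top)^{1/2}.
\]
It therefore descends in the metric $P_t\otimes I$. The method never evaluates
the Hessian, and it keeps no running average of second moments from which
curvature could be estimated. \textbf{Why should this metric have anything to
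do with the Hessian?}

\paragraph{From a shared pattern to a limit theorem.}
Layer-wise Hessians of neural networks concentrate on the diagonal blocks
indexed by the rows of $W$ \citep{zhang24,dong}. \citet{rmnp} observe that
$V_tV_t^\top$ is close to diagonal during training, and use this to replace
orthogonalization by row normalization. \citet{source} prove that the expected
gradient self outer-product is diagonally dominant at Gaussian initialization
in four models. They leave open the training dynamics, and whether the
dominance is only a degeneracy of large models.

Their results show that two matrices have a similar pattern. They do not show
that one determines the other. Moreover, Muon inverts the realized matrix,
which can be nearly of rank one while its expectation is a multiple of the
identity (Theorem~\ref{thm:structure}(c)).

\boxpar{\centering\textbf{Question.} Does the realized preconditioner converge
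during training, and which function of the Hessian is its limit?}

We answer this for the quadratic model of the loss, which is the model that
motivates comparing a preconditioner with the Hessian. The Hessian may be
singular, may couple different layers, and need not be a Kronecker product.
Our contributions are the following.
\begin{enumerate}
\item \textbf{The limit for every Hessian.} The preconditioner converges to the
optimal Kronecker upper bound on the Hessian, apart from a fraction of at most
$(m+1)/(2n)$ of the directions (Theorem~\ref{thm:main}).
\item \textbf{The cause of diagonal dominance.} Dominance of the Hessian and
the absence of outliers imply dominance of the realized self outer-product.
Neither condition can be dropped (Theorem~\ref{thm:structure}).
\item \textbf{Momentum and noise.} The limit is stable under every momentum
parameter (Theorem~\ref{thm:momentum}). Gradient noise adds a logarithmic
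barrier to the program (Theorem~\ref{thm:noise}).
\end{enumerate}

\section{Related Work}

\paragraph{Muon on quadratic losses.}
\citet{gonon} show that exact polar steps end in two-cycles on the isotropic
quadratic. \citet{jawanpuria} study which spectral maps reach the minimizer at
a constant step size, and \citet{paquette} analyze stochastic Muon in high
dimension. Our subject is the preconditioner, in the regime where the iterates
keep oscillating.

\paragraph{Adaptive methods at the edge of stability.}
Two earlier results are closest to ours. \citet{arora} prove that normalized
gradient descent on a quadratic ends up oscillating along the top eigenvector.
This is the undamped case $m=1$. \citet{cohen} derive a continuous-time model
of RMSProp whose stationary preconditioner solves the diagonal analogue of our
program \eqref{eq:program}. The idea that oscillations solve such a program is
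theirs. Their model averages the oscillations over time, which allows a
covariance of any rank. Muon uses a single matrix, and we analyze its discrete
iteration. This is why exceptional directions appear in our theorem.
\citet{islamov} observe an edge of stability for spectral descent, and
\citet{chen} and \citet{covic} examine it for Muon. Minimum-trace bounds on the
Hessian also serve as smoothness constants for one-sided Shampoo and ASGO
\citep{xie,an}.

\paragraph{Tools.}
Lyapunov functions that force period two are classical for symmetric networks
\citep{goles,marcus}. We use the convergence argument of \citet{absil} and the
saddle-avoidance argument of \citet{lee}, the latter in a form that allows
non-invertible maps, as in \citet{musat}. Reading a dual certificate off a
second-order critical point is the method of \citet{burer} and \citet{boumal}.

\section{Preliminaries}

We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm
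and inner product, $\|\cdot\|$ for the operator norm, and $\lambda_j$ for the
$j$-th largest eigenvalue. The operator $P\otimes I$ is $W\mapsto PW$, and
$A\otimes B$ is $W\mapsto AWB$.

\subsection{Setup}

\boxpar{\textbf{Loss.} We place the layers $W^\ell\in\R^{m_\ell\times n_\ell}$
along the diagonal of one block-diagonal matrix $W$ with $m=\sum_\ell m_\ell$
rows. Let $\cW$ be the space of these matrices, and $\cP$ the space of
symmetric block-diagonal matrices with blocks of sizes $m_\ell$. Their
dimensions are
\[
N=\sum_\ell m_\ell n_\ell,\qquad r=\sum_\ell\tfrac12m_\ell(m_\ell+1).
\]
The loss is $\frac12\ip{W-W^\star}{H(W-W^\star)}$, where $H\succeq0$ is a
nonzero operator on $\cW$.}

\boxpar{\textbf{Muon.} Fix $\Gamma\in\cP$ with $\Gamma\succ0$, and let
$\epsilon^2$ be its smallest eigenvalue. Given gradients $G_t$,
\begin{equation}\label{eq:muon}
\begin{gathered}
V_t=\beta V_{t-1}+(1+\beta)G_t,\qquad P_t=(V_tV_t^\top+\Gamma)^{1/2},\\
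D_t=P_t^{-1}V_t,\qquad W_{t+1}=W_t-\eta D_t.
\end{gathered}
\end{equation}}

The usual moving average is $\gamma V_t$, where $\gamma=(1-\beta)/(1+\beta)$,
so our normalization only rescales $\Gamma$. Treating each row as its own layer
turns \eqref{eq:muon} into row normalization.

The matrix $\Gamma$ has two readings. The choice $\Gamma=\epsilon^2I$ is an
arbitrarily small damping of the inverse square root. Alternatively, suppose
the layers have extra columns along which the loss is linear, with constant
gradient $S$. For $\beta=0$, \emph{exact} polar steps in this sloped valley are
\eqref{eq:muon} with $\Gamma=SS^\top$. The case $\Gamma=0$ is discussed in
Appendix~\ref{app:zero}.

\boxpar{\textbf{Optimal Kronecker bound.} Define
\begin{equation}\label{eq:program}
P^\star(H)=\operatorname*{argmin}_{P\in\cP,\ P\succ0}
\bigl\{\tr P+\tr(\Gamma P^{-1})\ :\ P\otimes I\succeq\he H\bigr\}.
\end{equation}}

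The objective is strictly convex with compact sublevel sets, so the minimizer
exists and is unique. The constraint says that gradient descent with
preconditioner $P$ and step $\eta$ is stable. The trace equals
$\max_{\|X\|\le1}\ip{X}{PX}$ when $m_\ell\le n_\ell$. It is therefore the
constant in the usual convergence bound for that method, when the initial
distance is measured in spectral norm.

Let $P_0$ be a feasible positive semidefinite matrix of least trace. Comparison
with $P_0+\Gamma^{1/2}$ gives
$\tr P_0\le\tr P^\star(H)\le\tr P_0+2\tr\Gamma^{1/2}$. So for small $\Gamma$,
\eqref{eq:program} is essentially the minimum-trace semidefinite program.

We call $H$ \emph{$k$-fold} if $H=H_0\otimes I_k$. This means that the columns
of each layer split into $k$ equal groups, and that $H$ acts separately on each
group by the same arbitrary operator $H_0$.

\subsection{Assumptions}

\begin{assumption}[Exact gradients]\label{ass:exact}
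The step size $\eta>0$ is constant and $G_t=H(W_t-W^\star)$.
\end{assumption}

\begin{assumption}[Minibatch gradients]\label{ass:noise}
We have $G_t=H(W_t-W^\star)+\sigma H^{1/2}Z_t$, with independent standard
Gaussian $Z_t\in\cW$ and $\sigma^2=\tau/N$. The nonzero eigenvalues of $H$ lie
in $[\mu,1]$ with $\mu>0$, and $|H^{1/2}(W_0-W^\star)|\le R$. The step sizes
$\eta_t$ are deterministic and lie in $[\eta_-,\eta_+]$, where
$0<\eta_-\le\epsilon$.
\end{assumption}

Assumption~\ref{ass:noise} is the noisy quadratic model \citep{zhang19}, in
which $\tau$ is inversely proportional to the batch size.

\section{Main Results}

The four theorems are proved in Appendices~\ref{app:main}--\ref{app:noise}.

\subsection{Arbitrary Hessians}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:exact} with $\beta=0$, the limits
$P_\infty=\lim P_t$ and $D_\infty=\lim(-1)^tD_t$ exist for every $W_0$, and
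$P_\infty D_\infty=\he HD_\infty$. For Lebesgue-almost every $W_0$:
\begin{enumerate}
\item[(a)] $P_\infty\otimes I-\he H$ has fewer than $r$ negative eigenvalues.
\item[(b)] $P_\infty=P^\star(H')$ for an operator $H'$, which may depend on
$W_0$, with $0\preceq H'\preceq H$ and $\rank(H-H')<r$.
\item[(c)] If $H$ is $k$-fold with $k\ge r$, then $P_\infty=P^\star(H)$.
\end{enumerate}
\end{theorem}

Since $H'\preceq H$, the limit costs no more in \eqref{eq:program} than the
best stable Kronecker preconditioner. Yet it bounds the curvature in all but a
fraction $r/N\le\max_\ell(m_\ell+1)/(2n_\ell)$ of the directions. This fraction
tends to zero for an attention head of fixed dimension in a model of growing
width, which is the regime of the language-model experiments of \citet{source}.

The theorem also describes any $C^2$ loss near a local minimizer $W^\star$. Run
Muon on that loss from $W^\star+sU$, with step $s\eta$ and damping $s^2\Gamma$.
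By induction on $t$, the matrices $(W_t-W^\star)/s$ converge as $s\to0$ to the
centered iterates of the quadratic model. Hence
$\lim_{t\to\infty}\lim_{s\to0}P_t/s=P_\infty$.

\subsection{Row-block dominant and Kronecker Hessians}

Consider one layer with $n>m$. Let $H_{ij}\in\R^{n\times n}$ be the block of
$H$ that couples rows $i$ and $j$, and set
\[
a_i=\he\lambda_{m+1}(H_{ii}),\qquad
b_i=\Bigl[\Bigl(\he\sum_j\|H_{ij}\|\Bigr)^2+\Gamma_{ii}\Bigr]^{1/2},\qquad
\theta_i=\sqrt{2(1-a_i/b_i)}.
\]

\begin{theorem}\label{thm:structure}
In the setting of Theorem~\ref{thm:main}, let
$M=P_\infty^2=\lim(V_tV_t^\top+\Gamma)$. For almost every $W_0$:
\begin{enumerate}
\item[(a)] We have $a_i\le(P_\infty)_{ii}\le b_i$ for every $i$, and for
$j\ne i$,
\[
\frac{|M_{ij}|}{\sqrt{M_{ii}M_{jj}}}\le\theta_i+\theta_j,\qquad
\lim_{t\to\infty}\Biggl|(D_t)_{i,:}-
\frac{(V_t)_{i,:}}{\sqrt{|(V_t)_{i,:}|^2+\Gamma_{ii}}}\Biggr|\le\theta_i.
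\]
\item[(b)] If $H=A\otimes B$ with $A,B\succeq0$, then
\[
\he\lambda_{m+1}(B)\,A\ \preceq\ P_\infty\ \preceq\
\he\lambda_1(B)\,A+\|\Gamma\|^{1/2}I.
\]
\item[(c)] Let $\Gamma=\epsilon^2I$ and $H=I\otimes B$, where the eigenvalues
of $B$ are distinct and exceed $2\epsilon/\eta$. Then $P_\infty$ has
eigenvalues $\he\lambda_1(B),\dots,\he\lambda_m(B)$, and
$P_\infty\otimes I-\he H$ has exactly $m(m-1)/2$ negative eigenvalues.
\end{enumerate}
\end{theorem}

Take $\Gamma$ negligible. Then $\theta_i$ is small when
$\sum_{j\ne i}\|H_{ij}\|\ll\|H_{ii}\|$ and the top $m+1$ eigenvalues of
$H_{ii}$ are close to each other. The second condition holds as $n\to\infty$ if
the spectrum of the block has a limit without outliers. In this regime, part
(a) shows that orthogonalization becomes row normalization. Row $i$ receives
the step size $\eta/(P_\infty)_{ii}\approx2/\|H_{ii}\|$, however much these
norms vary across rows.

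Part (b) shows that width alone does not produce dominance during training. The
preconditioner learns the whole factor $A$, including its off-diagonal entries.

Part (c) shows that the count in Theorem~\ref{thm:main} is sharp to leading
order. It also shows why outliers must be excluded. In (c) the Hessian is
exactly row-block diagonal and the iteration commutes with left rotations. If
$W_0-W^\star$ is standard Gaussian, then $\E[V_tV_t^\top]$ is a multiple of $I$
at every step. When $\lambda_1(B)\gg\lambda_2(B)$, the realized limit is
nevertheless nearly of rank one, with a uniformly random top eigenvector.

\subsection{Momentum}

\begin{theorem}\label{thm:momentum}
Under Assumption~\ref{ass:exact}, fix $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] The following holds for almost every $H\succ0$, and for every
$k$-fold $H$ with $k\ge r$. Run \eqref{eq:muon} without momentum for
$t\le t_0$ and with momentum $\beta$ afterwards. For almost every $W_0$ and
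all sufficiently large $t_0$, the preconditioner converges to the limit
$P_\infty$ of Theorem~\ref{thm:main}.
\item[(b)] Let $m=n=1$, $H=\eta=1$, and let $\Gamma$ be sufficiently small.
There is a nonempty open set of states $(W_0,V_0)$ from which $P_t$ does not
converge.
\end{enumerate}
\end{theorem}

By (b), some condition on the starting state is needed for every $\beta>0$.

\subsection{Minibatch noise}

Let $K_\eta(P)=\eta H^{1/2}(P^{-1}\otimes I)H^{1/2}$, so that the constraint in
\eqref{eq:program} reads $K_\eta(P)\preceq2I$. Define the \emph{central path}
\begin{equation}\label{eq:path}
P^\circ(\eta)=\operatorname*{argmin}_{P\in\cP,\ P\succ0,\ K_\eta(P)\prec2I}
\Bigl\{\tr P+\tr(\Gamma P^{-1})
-\frac{2\sigma^2}{\eta}\log\det\bigl(I-\tfrac12K_\eta(P)\bigr)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:noise}
Under Assumption~\ref{ass:noise} with $\beta=0$, let $\delta\in(0,1]$ satisfy
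$K_\eta(P^\circ(\eta))\preceq(2-\delta)I$ on $[\eta_-,\eta_+]$. There are
$c,C>0$, depending only on $m,\Gamma,\mu,\tau,\delta,\eta_\pm,R$, with the
following property. Suppose $\eta_t=\eta_-$ for $t\le C$, and
$|\eta_{t+1}-\eta_t|\le\zeta\le c$ for all $t$. Then for every $T\ge1$, with
probability at least $1-CTe^{-cN\zeta^2}$,
\[
\|P_t-P^\circ(\eta_t)\|\le C(\zeta+e^{-ct})\qquad\text{for all }t\le T.
\]
\end{theorem}

Thus Muon follows the path of an interior-point method during warm-up, and
retraces it during decay. The bound is useful when $\delta$ stays positive as
the width grows. This holds for $H=H_0\otimes I_k$ with $k\to\infty$, for every
$H_0$, $\tau$ and $\eta_+$, because \eqref{eq:path} then does not depend on $k$.

The path tends to $P^\star(H)$ as $\tau\to0$. It is exactly diagonal at every
batch size if $H$ is row-block diagonal and $\Gamma$ is diagonal
(Lemma~\ref{lem:path}). For $H=A\otimes I_n$ and $\Gamma=\epsilon^2I\to0$,
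equation \eqref{eq:self} below gives
\[
P^\circ(\eta)=\tfrac\eta4A+\bigl(\tfrac{\eta^2}{16}A^2+n\sigma^2A\bigr)^{1/2}.
\]
As the batch grows, this moves from a multiple of $A^{1/2}$ to a multiple of $A$.

\subsection{Summary and proof sketch}

\begin{center}
\begin{tabular}{lll}
\toprule
Gradients & Hessian & Limit of $P_t$\\
\midrule
Exact & arbitrary & $P^\star(H')$ with $\rank(H-H')<r$\\
Exact & $k$-fold, $k\ge r$ & $P^\star(H)$\\
Exact & row-block dominant, no outliers & $\approx\he\operatorname{diag}(\|H_{ii}\|)$\\
Exact & $A\otimes B$, no outliers in $B$ & $\approx\he\|B\|A$\\
Minibatch & wide, with margin $\delta$ & $\approx P^\circ(\eta)$\\
\bottomrule
\end{tabular}
\end{center}

Muon does not decrease the loss monotonically, but it does decrease
$2\,\mathrm{loss}-\eta\tr P_t$. After every second iterate is negated, it is
exactly gradient descent on this function. The function is analytic, so the
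iterates converge, almost always to a second-order critical point.

At such a point, $P_\infty\otimes I-\he H$ annihilates $D_\infty$ and is
nonnegative on the directions that preserve $D_\infty D_\infty^\top$ to first
order. These directions have codimension at most $r$. Orthogonalization then
makes $\operatorname{vec}(D_\infty)\operatorname{vec}(D_\infty)^\top$ a dual
certificate for \eqref{eq:program}. With noise, we couple Muon to the
stationary Gaussian process whose self outer-product reproduces its own
preconditioner.

\section{Conclusion and Limitations}

\paragraph{Conclusion.}
In the quadratic model, the resemblance between Muon's preconditioner and the
Hessian is produced by the dynamics. Oscillations grow along the directions
whose curvature is underestimated, until the preconditioner is an optimal bound
in all but a few directions. Diagonal dominance and row normalization are the
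special case in which the Hessian has row-block structure and no outliers.

\paragraph{Limitations.}
The Hessian is fixed, so the results describe a network locally.
Theorem~\ref{thm:main} gives no rate, and convergence is slow when $\Gamma$ is
small. Momentum is covered only after a burn-in and with exact gradients.
Theorem~\ref{thm:noise} needs a margin that outliers can destroy. We do not
treat the tuned Newton--Schulz polynomial, and we report no experiments.

\appendix

\section{Arbitrary Hessians}\label{app:main}

\subsection{Setup}

For $V,D\in\cW$ define
\[
P(V)=(VV^\top+\Gamma)^{1/2},\qquad\phi(V)=\tr P(V),\qquad
\cT_D=\{F\in\cW:FD^\top+DF^\top=0\}.
\]
Since $FD^\top+DF^\top\in\cP$, the subspace $\cT_D$ has codimension at most
$r$. On $\cY=\operatorname{range}(H)$ define
\[
\psi(y)=\eta\,\phi(H^{1/2}y),\qquad f(y)=|y|^2-\psi(y).
\]
The functions $\phi,\psi,f$ are even, and they are real analytic because
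$\Gamma\succ0$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:phi}
Let $P=P(V)$, $D=P^{-1}V$ and $\Phi=\nabla^2\phi(V)$. Then $\nabla\phi(V)=D$,
\[
\frac{\epsilon^3}{4\|P\|^4}\,I\preceq\Phi\preceq P^{-1}\otimes I,
\qquad\text{and}\qquad\Phi(PF)=F\quad\text{for all }F\in\cT_D.
\]
\end{lemma}

\begin{proof}
Dots denote derivatives in a direction $X\in\cW$. From
$P\dot P+\dot PP=XV^\top+VX^\top$ we get $\tr\dot P=\ip DX$, so $\nabla\phi=D$.

The matrix $O=P^{-1}[V,\Gamma^{1/2}]$ satisfies $OO^\top=I$. Hence
$\dot OO^\top$ is skew-symmetric and $\ip{\dot PO}{\dot O}=0$. Since
$[X,0]=\dot PO+P\dot O$,
\[
\ip X{\Phi X}=\ip{[X,0]}{\dot O}=\ip{\dot O}{P\dot O},\qquad
\ip X{P^{-1}X}=|P^{-1/2}\dot PO|^2+\ip{\dot O}{P\dot O}.
\]
This gives the upper bound.

Next, $\dot O=[\dot D,-P^{-1}\dot PP^{-1}\Gamma^{1/2}]$, so
$|\dot D|\le|\dot O|$ and $|\dot P|\le\|P\|^2|\dot O|/\epsilon$. Using
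$\|D\|\le1$ and $P\succeq\epsilon I$, we get
$|X|=|\dot PD+P\dot D|\le2\|P\|^2|\dot O|/\epsilon$ and
$\ip{\dot O}{P\dot O}\ge\epsilon|\dot O|^2$. This gives the lower bound.

Finally, if $X=PF$ with $F\in\cT_D$, then
$XV^\top+VX^\top=P(FD^\top+DF^\top)P=0$. So $\dot P=0$ and $\dot D=F$.
\end{proof}

\begin{lemma}[Certificate]\label{lem:cert}
Let $P\in\cP$ be positive definite and let $D\in\cW$ satisfy
$DD^\top=I-P^{-1}\Gamma P^{-1}$. Suppose
\begin{equation}\label{eq:kkt}
PD=\he HD,\qquad\ip F{PF}\ge\he\ip F{HF}\quad\text{for all }F\in\cT_D.
\end{equation}
Then $P$ satisfies conclusions (a)--(c) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
The symmetric operator $P\otimes I-\he H$ annihilates $D$, so its quadratic
form is nonnegative on $\cT_D+\R D$. If $D=0$, this subspace is $\cW$.
Otherwise $D\notin\cT_D$ and its codimension is less than $r$. This proves (a).

Write $P^{\pm1/2}$ also for the operators of left multiplication. By (a) and
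Sylvester's law of inertia, $\Lambda=\he P^{-1/2}HP^{-1/2}$ has fewer than $r$
eigenvalues above $1$. Lower them to $1$ to obtain $\Lambda'$, and define $H'$
by $\he H'=P^{1/2}\Lambda'P^{1/2}$. Then $0\preceq H'\preceq H$,
$\rank(H-H')<r$, and $P$ is feasible for $H'$. The vector $P^{1/2}D$ is fixed
by $\Lambda$, hence by $\Lambda'$, so $\he H'D=PD$.

For any $Q$ feasible for $H'$,
\[
\tr Q-\tr(QP^{-1}\Gamma P^{-1})=\ip D{QD}\ge\he\ip D{H'D}=\ip D{PD}
=\tr P-\tr(\Gamma P^{-1}).
\]
Rearranging,
\[
\tr Q+\tr(\Gamma Q^{-1})\ge\tr P+\tr(\Gamma P^{-1})
+\bigl|(Q^{1/2}P^{-1}-Q^{-1/2})\Gamma^{1/2}\bigr|^2.
\]
This proves (b). If $H$ is $k$-fold, every eigenvalue of $P\otimes I-\he H$ has
multiplicity at least $k$. For $k\ge r$ none can be negative, so $H'=H$.
\end{proof}

\begin{lemma}[Finite length]\label{lem:loj}
Let $\sT$ be a continuous map of a Euclidean space with a fixed point $\bar s$.
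Let $E$ be real analytic, and suppose that for some $c>0$ and all $s$ near
$\bar s$,
\[
E(s)-E(\sT s)\ge c\bigl(|\nabla E(s)|^2+|\sT s-s|^2\bigr).
\]
Fix a small $\rho>0$ and an orbit that starts sufficiently close to $\bar s$.
If $E\ge E(\bar s)$ along the orbit, or if $\bar s$ is a local minimizer of
$E$, then the orbit stays within $\rho$ of $\bar s$ and converges.
\end{lemma}

\begin{proof}
Assume $E(\bar s)=0$. The \L ojasiewicz inequality \citep[see][]{absil} gives
$\alpha\in(0,1)$ and $C$ with $|E|^\alpha\le C|\nabla E|$ near $\bar s$. Write
$E_t=E(s_t)$. While $|s_t-\bar s|\le\rho$, we have $0\le E_{t+1}\le E_t$. If
$E_t=0$, the orbit is stationary. Otherwise concavity gives
\[
E_t^{1-\alpha}-E_{t+1}^{1-\alpha}\ge(1-\alpha)E_t^{-\alpha}(E_t-E_{t+1})
\ge\frac{2c(1-\alpha)}{C}|s_{t+1}-s_t|.
\]
So the length of the orbit up to its first exit from the ball is
$O(E_0^{1-\alpha})$. For $s_0$ close to $\bar s$ there is therefore no exit,
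and the length is finite.
\end{proof}

\begin{lemma}[Unstable points]\label{lem:null}
Let $\sT$ be a map of a Euclidean space under which preimages of null sets are
null. Call a fixed point unstable if $\sT$ is $C^1$ near it and its Jacobian
there has spectral radius above $1$. Then the set of points whose orbits
converge to an unstable fixed point is null.
\end{lemma}

\begin{proof}
At an unstable point, split the space into the invariant subspace $U$ of
eigenvalues of modulus above $1$ and the complementary invariant subspace $U'$.
Choose norms in which the Jacobian expands $U$ by at least $\kappa_1$ and $U'$
by at most $\kappa_2$, with $1<\kappa_2<\kappa_1$.

Take two points in a small closed ball around the fixed point, and suppose that
the $U$-component of their difference is at least as long as its
$U'$-component. The same then holds for their images, and the $U$-component
grows by a factor of at least $(\kappa_1+\kappa_2)/2$. Two such distinct points
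cannot both stay in the ball forever. The closed set of points that do stay
therefore meets each translate of $U$ at most once, and is null by Fubini's
theorem.

The interiors of countably many such balls cover all unstable points. An orbit
converging to an unstable point thus enters one of countably many null sets,
and the iterated preimages of these sets are null.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: negating every second iterate.}
Let $y_t=(-1)^tH^{1/2}(W_t-W^\star)\in\cY$, so that $V_t=(-1)^tH^{1/2}y_t$.
Since $\nabla\phi$ is odd, \eqref{eq:muon} becomes
\begin{equation}\label{eq:flip}
y_{t+1}=\sT y_t,\qquad\sT y=\nabla\psi(y)-y=y-\nabla f(y).
\end{equation}

\emph{Step 2: descent at every step size.}
Put $u=\sT y-y=\nabla\psi(y)-2y$. Then
$|y+u|^2-|y|^2=\ip{\nabla\psi(y)}u$, so
\begin{equation}\label{eq:descent}
f(y)-f(\sT y)=\psi(y+u)-\psi(y)-\ip{\nabla\psi(y)}u.
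\end{equation}
The right side is nonnegative by convexity. The gradient of $\psi$ is bounded,
so $f$ is coercive and the orbit is bounded. By Lemma~\ref{lem:phi}, $\psi$ is
strongly convex on bounded subsets of $\cY$. On such a set
$f(y)-f(\sT y)\ge c|u|^2=c|\nabla f(y)|^2$ for some $c>0$.

Hence $y_{t+1}-y_t\to0$. Any accumulation point $\bar y$ is then a fixed point,
and $f(y_t)\ge f(\bar y)$ for all $t$. Lemma~\ref{lem:loj}, applied to a tail of
the orbit, gives $y_t\to\bar y$.

With $V=H^{1/2}\bar y$ we get $P_\infty=P(V)$ and $D_\infty=P_\infty^{-1}V$, so
$D_\infty D_\infty^\top=I-P_\infty^{-1}\Gamma P_\infty^{-1}$. The equation
$\nabla f(\bar y)=0$ reads $\bar y=\he H^{1/2}D_\infty$. Applying $H^{1/2}$
gives the first condition in \eqref{eq:kkt}.

\emph{Step 3: saddles are avoided.}
Since $\nabla\psi$ is bounded, the divergence theorem shows that the average of
$\tr\nabla^2\psi$ over a large ball tends to $0$. So $0\preceq\nabla^2\psi\prec I$
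at some point. The analytic function $\det(\nabla^2\psi-I)$ is therefore not
identically zero, and its zero set is null. Off this set $\sT$ is a local
diffeomorphism, so preimages of null sets are null.

The map $W_0\mapsto y_0$ is an affine surjection onto $\cY$. By
Lemma~\ref{lem:null}, for almost every $W_0$ the limit satisfies
$\nabla^2\psi(\bar y)\preceq2I$.

\emph{Step 4: the certificate.}
Let $\Phi=\nabla^2\phi(V)\succ0$. Step 3 says that
$\eta H^{1/2}\Phi H^{1/2}\preceq2I$. This operator has the same spectrum as
$\eta\Phi^{1/2}H\Phi^{1/2}$, so $\he H\preceq\Phi^{-1}$. By
Lemma~\ref{lem:phi}, $\Phi^{-1}F=P_\infty F$ for $F\in\cT_{D_\infty}$. This
gives the second condition in \eqref{eq:kkt}, and Lemma~\ref{lem:cert}
completes the proof.
\end{proof}

\subsection{Discussion: the case $\Gamma=0$}\label{app:zero}

When $\Gamma=0$, $P_t$ need not converge. In one dimension it can alternate
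between $p$ and $\eta H-p$ for any $p\in(0,\eta H)$. The natural object is then
$\bar P_t=(P_t+P_{t+1})/2$. Its optimality is proved below only under a
convergence hypothesis.

\begin{proposition}
Under Assumption~\ref{ass:exact}, let $\Gamma=0$, $\beta=0$, $H\succ0$ and
$m_\ell\le n_\ell$, and let $D_t$ be a polar factor of $G_t$ with orthonormal
rows. Then $\bar P_tD_t-\he HD_t\to0$ for every $W_0$.

For almost every $W_0$, if $G_{2t}$ and $G_{2t+1}$ converge to matrices of rank
$m$, then $\lim\bar P_t$ satisfies (a)--(c) of Theorem~\ref{thm:main}, with
$P^\star$ denoting a minimizer of \eqref{eq:program}.
\end{proposition}

\begin{proof}
Equations \eqref{eq:flip} and \eqref{eq:descent} hold with subgradients. The
decrease of $f$ in step $t$ is
\[
\eta\bigl(\tr P_{t+1}+\ip{D_t}{G_{t+1}}\bigr)
=\he\bigl|P_{t+1}^{1/2}(D_t+D_{t+1})\bigr|^2.
\]
The orbit is bounded and these terms are summable. Since
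$G_{t+1}=G_t-\eta HD_t$, we get
$2\bar P_tD_t-\eta HD_t=P_{t+1}(D_t+D_{t+1})\to0$.

Under the convergence hypothesis, the two limits are therefore $PD$ and $-P'D$,
with $P,P'\succ0$. Let $K,K'$ be the Hessians of $\psi$ at the corresponding
points. Suppose that some $F\in\cT_D$ violates \eqref{eq:kkt} for $(P+P')/2$.
Put $e=H^{1/2}F/|H^{1/2}F|$ and $q=\ip F{PF}/(\eta\ip F{HF})$, and define $q'$
from $P'$ in the same way. Then $q+q'<1$.

At full rank, $\Phi\succeq0$ and $\Phi(PF)=F$ still hold. Cauchy--Schwarz for
the form $\Phi$ gives $K\succeq ee^\top/q$, and likewise
$K'\succeq ee^\top/q'$. Consider the quadratic form
\[
\ip u{(K-I)u}+\ip v{(K'-I)v}-2\kappa\ip uv.
\]
For $u=ae+w$ and $v=be-w$ with $w\perp e$, it is at least
\[
a^2/q+b^2/q'-(a+b)^2+2(\kappa-1)(|w|^2-ab).
\]
So it has at least $N+1$ positive eigenvalues for $\kappa$ slightly above $1$.
For large $\kappa$ it has exactly $N$. Hence it is singular for some
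$\kappa>1$, and $\kappa^2$ is an eigenvalue of $(K'-I)(K-I)$, the Jacobian of
$\sT^2$.

The map $\sT$ is analytic on the full-rank set, whose complement is null. Each
component of that set is a cone, and the Jacobian tends to $-I$ along its rays.
So preimages of null sets are null, and Lemma~\ref{lem:null} excludes such an
$F$ for almost every $W_0$. The proof of Lemma~\ref{lem:cert} applies with
$\Gamma=0$.
\end{proof}

\section{Row-Block Dominant and Kronecker Hessians}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
For almost every $W_0$, the limits $P=P_\infty$ and $D=D_\infty$ satisfy
\eqref{eq:kkt}. Write $V=PD=\he HD$. If $Dv=0$, then $xv^\top\in\cT_D$ for every
$x\in\R^m$. Every subspace of $\R^n$ of dimension $m+1$ contains such a unit
vector $v$.

(a) Choose $v$ in the span of the top $m+1$ eigenvectors of $H_{ii}$. Taking
$F=e_iv^\top$ in \eqref{eq:kkt} gives $P_{ii}\ge a_i$. The rows of $D$ have
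norm at most $1$, so $|V_{i,:}|\le\he\sum_j\|H_{ij}\|$. Therefore
$P_{ii}^2\le M_{ii}=|V_{i,:}|^2+\Gamma_{ii}\le b_i^2$.

Let $o_i$ be the orthonormal rows of $P^{-1}[V,\Gamma^{1/2}]$. Let $w_i$ be the
$i$-th row of $[V,\Gamma^{1/2}]$ divided by its norm $\sqrt{M_{ii}}$. Then
$\ip{o_i}{w_i}=P_{ii}/\sqrt{M_{ii}}\ge a_i/b_i$, so $|o_i-w_i|\le\theta_i$.
Restricting to the first $n$ coordinates gives the bound on the update. For
$i\ne j$,
\[
\frac{|M_{ij}|}{\sqrt{M_{ii}M_{jj}}}=|\ip{w_i}{w_j}|
=|\ip{w_i-o_i}{w_j}+\ip{o_i}{w_j-o_j}|\le\theta_i+\theta_j.
\]

(b) Choose $v$ in the span of the top $m+1$ eigenvectors of $B$. Taking
$F=xv^\top$ gives $x^\top Px\ge\he\lambda_{m+1}(B)\,x^\top Ax$ for every $x$.
In the other direction,
\[
P^2=\tfrac{\eta^2}4ADB^2D^\top A+\Gamma
\preceq\tfrac{\eta^2}4\lambda_1(B)^2A^2+\|\Gamma\|I
\preceq\bigl(\he\lambda_1(B)A+\|\Gamma\|^{1/2}I\bigr)^2,
\]
and the square root is operator monotone.

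(c) Let $(p_i,u_i)$ and $(\lambda_j,v_j)$ be orthonormal eigenpairs of $P$ and
$B$, and put $d_i=D^\top u_i$. Since $DD^\top=I-\epsilon^2P^{-2}$, the $d_i$ are
orthogonal, and $d_i=0$ exactly when $p_i=\epsilon$. Also $p_id_i=\he Bd_i$. So
the nonzero $d_i$ are parallel to distinct $v_j$, with $p_i=\he\lambda_j$.

Suppose that $v_j$ is not among these. Then $Dv_j=0$, so \eqref{eq:kkt} gives
$p_i\ge\he\lambda_j>\epsilon$ for all $i$. All $m$ vectors $d_i$ are then
nonzero and use indices below $j$, which forces $j>m$. Hence the indices used
are $1,\dots,m$. The eigenvalues of $P\otimes I-\he H$ are
$\he(\lambda_i-\lambda_j)$ for $i\le m$ and $j\le n$, and these are negative
exactly when $j<i$.
\end{proof}

\section{Momentum}

\subsection{Preliminary lemmas}

For $t>t_0$, eliminating the gradients from \eqref{eq:muon} gives
\begin{equation}\label{eq:second}
V_{t+1}=(1+\beta)V_t-\beta V_{t-1}-(1+\beta)\eta HD_t.
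\end{equation}
Define $y_t\in\cY$ by $V_t=(-1)^tH^{1/2}y_t$. Then \eqref{eq:second} is the
heavy-ball method on the same function $f$:
\begin{equation}\label{eq:hb}
y_{t+1}-y_t=\beta(y_t-y_{t-1})-(1+\beta)\nabla f(y_t).
\end{equation}

\begin{lemma}\label{lem:hb}
Let $\bar y$ be a local minimizer of $f$ and let $\rho>0$. If two consecutive
iterates of \eqref{eq:hb} are sufficiently close to $\bar y$, then $y_t$
converges to a critical point $y'$ with $|y'-\bar y|\le\rho$ and
$f(y')=f(\bar y)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:phi}, $\Lambda=\nabla^2f(\bar y)$ satisfies
$0\preceq\Lambda\preceq(2-c)I$ for some $c>0$. The state
$(y,u)=(y_t,y_t-y_{t-1})$ is mapped to $(y+v,v)$, where
$\nabla f(y)=(\beta u-v)/(1+\beta)$. Define
\[
E_1(y,u)=f(y-u/2)+\tfrac14|u|^2-\tfrac18\ip u{\Lambda u}.
\]
We expand around $y$, omitting errors that are $o(|u|^2+|v|^2)$ as the state
tends to $(\bar y,0)$:
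\begin{align*}
E_1(y+v,v)-E_1(y,u)&=\tfrac12\ip{\nabla f(y)}{u+v}+\tfrac14(|v|^2-|u|^2)
=-\tfrac\gamma4|u+v|^2,\\
f(y+v)-f(y)&\le\tfrac\beta{1+\beta}\ip{u+v}v-\tfrac c2|v|^2
\le\tfrac1c|u+v|^2-\tfrac c4|v|^2.
\end{align*}
So near $(\bar y,0)$, the analytic function $E=f+8E_1/(c\gamma)$ decreases by
at least a constant times $|u|^2+|v|^2$. Both $|\nabla E|$ and the length of
the step are $O(|u|+|v|)$. Since $\Lambda\preceq2I$, the point $(\bar y,0)$ is
a local minimizer of $E$.

Lemma~\ref{lem:loj} gives convergence to a point $y'$ as close to $\bar y$ as
we wish, and $y'$ is critical by \eqref{eq:hb}. The \L ojasiewicz inequality
for $f$ at $\bar y$ then gives $f(y')=f(\bar y)$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
(a) Let $y^0_t\to\bar y$ be the run without momentum. For almost every $W_0$ we
have $\nabla^2f(\bar y)\succeq0$. The switched run enters \eqref{eq:hb} with
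$y_{t_0}=y^0_{t_0}$ and $y_{t_0+1}=(1+\beta)y^0_{t_0+1}-\beta y^0_{t_0}$. Both
tend to $\bar y$ as $t_0\to\infty$.

\emph{Generic $H$.} In the variable $V=H^{1/2}y$, critical points are the zeros
of $2H^{-1}V-\eta\nabla\phi(V)$. For $V\ne0$, the derivative of this expression
with respect to the symmetric operator $H^{-1}$ is onto. By the parametric form
of Sard's theorem, for almost every $H$ all nonzero critical points are
nondegenerate. The same holds at $V=0$, since
$\det(2H^{-1}-\eta\nabla^2\phi(0))$ is a nonzero polynomial in $H^{-1}$. Thus
$\bar y$ is a local minimizer and an isolated critical point, and
Lemma~\ref{lem:hb} gives $y_t\to\bar y$.

\emph{$k$-fold $H$.} Here $P=P_\infty$ satisfies $K_\eta(P)\preceq2I$.
Expanding $|P^{-1/2}(P(V)-P)|^2$ with $V=H^{1/2}y$ gives, for every $y$,
\[
f(y)+\he\bigl(\tr P+\tr(\Gamma P^{-1})\bigr)
=\ip y{(I-\tfrac12K_\eta(P))y}+\he\bigl|P^{-1/2}(P(V)-P)\bigr|^2.
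\]
Both terms on the right are nonnegative. Both vanish at $\bar y$, because
$K_\eta(P)\bar y=2\bar y$. So $\bar y$ is a global minimizer, and every global
minimizer has preconditioner $P$. Lemma~\ref{lem:hb} gives $P_t\to P$.

(b) Let $d(v)=v/\sqrt{v^2+\epsilon^2}$. The sequence $a,b,-a,-b,\dots$ solves
\eqref{eq:second} when
\[
a-\gamma b=d(a),\qquad\gamma a+b=d(b).
\]
At $\epsilon=0$ this system has the nondegenerate solution
$(a,b)=(1+\gamma,1-\gamma)/(1+\gamma^2)$, with $a>b>0$. By the implicit function
theorem it persists for small $\epsilon$. The one-step Jacobians along the
orbit are
\[
\begin{pmatrix}(1+\beta)(1-d'(V_t))&-\beta\\1&0\end{pmatrix},
\qquad0<d'(V_t)=\Theta(\epsilon^2).
\]
At $\epsilon=0$ their product over a period has eigenvalues $\beta^4$ and $1$.
The latter has right eigenvector $(1,1)$ and left eigenvector
$(1,-\beta)/(1-\beta)$. For small $\epsilon$ it therefore becomes
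$1-\gamma^{-1}\sum_{t=0}^3d'(V_t)+O(\epsilon^4)<1$. So the orbit attracts an
open set of states, and on it $P_t$ alternates between two distinct values.
\end{proof}

\section{Minibatch Noise}\label{app:noise}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:path}
The minimizer $P^\circ$ in \eqref{eq:path} exists and is unique. With
$K=K_\eta(P^\circ)$,
\begin{equation}\label{eq:self}
(P^\circ)^2=\Gamma+\E[\tilde G\tilde G^\top],\qquad
\tilde G\sim\mathcal N\bigl(0,\ \sigma^2H^{1/2}(I-K/2)^{-1}H^{1/2}\bigr).
\end{equation}
It tends to $P^\star(H)$ as $\sigma\to0$. It is diagonal if $H$ is row-block
diagonal and $\Gamma$ is diagonal.
\end{lemma}

\begin{proof}
Matrix inversion is operator convex, and $-\log\det$ is convex and decreasing.
So the barrier term is convex. It is also nonnegative and diverges as
$\|K_\eta(P)\|\to2$. This gives existence and uniqueness.

The gradient of the objective at $P$ is
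$I-P^{-1}(\Gamma+\E[\tilde G\tilde G^\top])P^{-1}$, where $\tilde G$ is defined
using $K_\eta(P)$. Setting it to zero gives \eqref{eq:self}.

Comparing with the strictly feasible point $(1+s)P^\star(H)$, and letting first
$\sigma\to0$ and then $s\to0$, shows that $P^\circ$ stays in a compact set and
that its limit points solve \eqref{eq:program}. In the row-block diagonal case
the objective is invariant under conjugation of $P$ by diagonal sign matrices,
so its unique minimizer is diagonal.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Constants depend only on the parameters listed in the theorem. Write
$K(\eta)=K_\eta(P^\circ(\eta))$. Because $\Gamma\succeq\epsilon^2I$, the maps
$P(V)$ and $P(V)^{-1}$ are Lipschitz functions of $VV^\top$, with constants
independent of $N$.

\emph{Step 1: regularity of the path.}
By \eqref{eq:self},
$\epsilon^2I\preceq(P^\circ)^2\preceq(\|\Gamma\|+2\tau/\delta)I$. Hence
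$cI\preceq K(\eta)\preceq(2-\delta)I$ on $\cY$. At $P^\circ$, the Hessian of
the objective in \eqref{eq:path} is at least that of $\tr(\Gamma P^{-1})$, which
is at least $2\epsilon^2\|P^\circ\|^{-3}I$. The partial derivative of its
gradient in $\eta$ has norm at most $C\sigma^2N\delta^{-2}\le C$. By the
implicit function theorem, $P^\circ(\eta)$ and $K(\eta)$ are $C$-Lipschitz in
$\eta$.

\emph{Step 2: Gaussian reference processes.}
Extend $Z_t$ independently to $t<0$, and for each $\eta$ define
\[
\tilde x_t(\eta)=-\sigma\sum_{j\ge0}(I-K(\eta))^jK(\eta)Z_{t-1-j}\in\cY,\qquad
\tilde G_t(\eta)=H^{1/2}\bigl(\tilde x_t(\eta)+\sigma Z_t\bigr).
\]
This is stationary SGD with a fixed preconditioner:
\begin{equation}\label{eq:ref}
\tilde x_{t+1}(\eta)=\tilde x_t(\eta)-\eta H^{1/2}P^\circ(\eta)^{-1}\tilde G_t(\eta).
\end{equation}
The covariance of $\tilde x_t(\eta)$ is $\sigma^2K(2I-K)^{-1}$, so
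$\tilde G_t(\eta)$ has the law in \eqref{eq:self}. By Step 1, the coefficients
of the series and their Lipschitz constants in $\eta$ decay geometrically.
Therefore $\tilde x_t(\eta)-\tilde x_t(\eta')$ has covariance at most
$C|\eta-\eta'|^2I/N$.

For a standard Gaussian vector $g$, the Hanson--Wright inequality \citep{rv}
states that
\[
\Pr\bigl(|g^\top Qg-\tr Q|>s\bigr)
\le2\exp\bigl(-c\min\{s^2/|Q|^2,\ s/\|Q\|\}\bigr).
\]
Abbreviate $\tilde G_t=\tilde G_t(\eta_t)$. Each entry of
$\tilde G_t\tilde G_t^\top$ is such a form in $N$ variables with
$\|Q\|\le C/N$. The same is true of $|\tilde x_t(\eta)|^2$ and of
$|\tilde x_t(\eta)-\tilde x_t(\eta')|^2/|\eta-\eta'|^2$. By \eqref{eq:self} and
a union bound, with probability at least $1-CTe^{-cN\zeta^2}$, for all $t\le T$,
\begin{equation}\label{eq:event}
\begin{gathered}
\|P(\tilde G_t)-P^\circ(\eta_t)\|\le C\zeta,\qquad
|\tilde G_t|+|\tilde x_t(\eta_t)|\le C,\\
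|\tilde x_{t+1}(\eta_{t+1})-\tilde x_{t+1}(\eta_t)|\le C\zeta.
\end{gathered}
\end{equation}
The rest of the proof is deterministic on this event.

\emph{Step 3: contraction.}
Let $\Delta_t=H^{1/2}(W_t-W^\star)-\tilde x_t(\eta_t)\in\cY$. Then
$G_t=\tilde G_t+H^{1/2}\Delta_t$, and $|\Delta_0|\le R'$ for a constant $R'$.
Subtracting \eqref{eq:ref} from the Muon update and using \eqref{eq:event},
\[
|\Delta_{t+1}-(I-\bar K_t)\Delta_t|\le C\zeta,\qquad
\bar K_t=\eta_t\int_0^1H^{1/2}\nabla^2\phi(\tilde G_t+sH^{1/2}\Delta_t)H^{1/2}\,ds.
\]
Lemma~\ref{lem:phi} gives three bounds on the symmetric operator $\bar K_t$,
valid whenever $|\Delta_t|\le R'+1$:
\begin{enumerate}
\item[(i)] $\bar K_t\succeq cI$ on $\cY$;
\item[(ii)] $\bar K_t\preceq(\eta_-/\epsilon)I\preceq I$ if $\eta_t=\eta_-$;
\item[(iii)] $\bar K_t\preceq K(\eta_t)+C(\zeta+|\Delta_t|)I$.
\end{enumerate}
Choose a constant $\rho\in(0,1]$ so that (iii) gives
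$\bar K_t\preceq(2-\delta/2)I$ when $\zeta,|\Delta_t|\le\rho$. There are then
constants $c_1,C_1$ with
\[
|\Delta_{t+1}|\le(1-c_1)|\Delta_t|+C_1\zeta
\]
whenever $|\Delta_t|\le\rho$, and also whenever $\eta_t=\eta_-$ and
$|\Delta_t|\le R'+1$.

Take $\zeta\le\rho$ small enough that $C_1\zeta/c_1\le\rho/2$. Take the initial
phase long enough that $R'(1-c_1)^t\le\rho/2$ at its end. Induction gives
$|\Delta_t|\le R'(1-c_1)^t+C_1\zeta/c_1$ for all $t\le T$. Finally,
$\|P_t-P^\circ(\eta_t)\|\le C(|\Delta_t|+\zeta)$ by \eqref{eq:event}.
\end{proof}

\end{document}
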